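# Chattering on the Barrier of the SEIR Model with a Small Hospital Cap and a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Esterhuizen, Lévine and Streif described the admissible sets of the SIR and SEIR models through their barriers, and left open whether the input along a barrier can switch infinitely often in finite time. We show that it does so in the SEIR model after two changes: the cap is placed on hospital load, and social distancing has to end by a deadline. The result holds for arbitrary rates, for initial susceptible proportions in any compact interval strictly between the herd immunity thresholds of the two extreme contact rates, and for all sufficiently small caps. From every such admissible state with infection present, every safe input that meets the shortest feasible deadline contains infinitely many lockdowns. If the deadline is extended by $\sigma$, the least total variation of a safe input is asymptotic to $c\log(1/\sigma)$ as $\sigma\to0$, and we identify the constant $c>0$. Neither change forces infinitely many switches on its own.

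## 1 Introduction

The known strategies for holding an epidemic below a hard cap have few phases. For the SIR model, finitely many phases minimise the duration of the intervention [1] or its linear cost [2, 3]. For a vector-borne disease, a comparison argument reduces the viability kernel to one constant input [4]. Viability has also been studied for a delayed SIR model [5].

Esterhuizen, Lévine and Streif [6] construct the admissible sets of the SIR and SEIR models with the *theory of barriers* [7]. They integrate bang-bang extremals backwards from the points where these touch the cap. They stress that this avoids the active arcs and jump conditions of state-constrained optimal control. In their Remark 4.1 they leave undecided whether behaviour such as the Fuller phenomenon can occur along barrier trajectories.

In this paper we locate a limit of that picture. We keep their SEIR dynamics, with the contact rate as input, but we cap the hospital load and let the intervention expire. The hospital load is a state constraint of order three.

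Robbins [8] showed that optimal trajectories can touch a third-order constraint infinitely often. The closest earlier work is that of Wang et al. [9]; see also [10]. They prove chattering for the time-optimal chain of four integrators with a velocity bound and symmetric input bounds. They rewrite the travel time as the integral of the distance to the constraint, a device we also use. Approximations of chattering inputs are studied in [11], where truncations of Fuller's solution converge exponentially, and in [12], which gives upper bounds for total variation penalties.

These works suggest that a hospital cap may cause chattering. They do not show that an epidemic trajectory ever settles on the cap, or exclude a simple junction when it does.

Our contributions, for small caps and the initial states of Theorem 2.1, are the following.

- Every safe input that meets the shortest deadline chatters, with no exceptional rates or initial states. We know of no earlier proof of chattering on an epidemic barrier.
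- We determine the switching pattern and its geometric rate at each end of the period spent on the cap.
- We prove a logarithmic lower bound on the total variation of all safe inputs near the barrier, and an upper bound with the same leading constant.

Section 2 gives the model and the results, and Section 3 collects the tools. Sections 4 and 5 prove the two theorems. Section 6 treats a deadline with the original cap on infectives. An example and a discussion follow in Sections 7 and 8.

## 2 The Epidemic Model

### 2.1 SEIR Model with a Hospital Cap

We consider

$$\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I,\qquad \dot H=\mu(I-H), \tag{1}$$

with constants $\eta,\gamma,\mu>0$ and the cap $H\le\varepsilon$. If a fixed fraction of removed individuals enter hospital and leave it at rate $\mu$, the occupancy is a constant multiple of $H$. One may also read $H$ as a moving average of $I$.

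The state $x=(S,E,I,H)$ lies in the positively invariant set

$$\Pi=\{S,E,I>0,\ H\ge0,\ S+E+I\le1\}.$$

An input is a measurable function $\beta:[0,\infty[\,\to[\beta_{\min},\beta_{\max}]$, where $0<\beta_{\min}<\beta_{\max}$. We write

$$\Delta\beta=\beta_{\max}-\beta_{\min},\qquad S_-=\gamma/\beta_{\max},\qquad S_+=\gamma/\beta_{\min}.$$

A *lockdown* is an interval on which $\beta=\beta_{\min}$. A *contact* is a time at which $H=\varepsilon$. A *plateau state* is one with $\eta E/\gamma=I=H=\varepsilon$. While $S\in[S_-,S_+]$, the feedback $\beta=\gamma/S$ keeps the system in plateau states, with $\dot S=-\gamma\varepsilon$.

### 2.2 The Sets and the Problems

An arc of a solution is *safe* if it respects the cap. An input is *safe* from $x$ if its solution respects the cap for all $t\ge0$. As in [6], the admissible set $\mathcal A$ consists of the states from which some input is safe. The maximal robust positively invariant set $\mathcal M$ consists of those from which every input is safe.

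An input has *deadline* $\tau\ge0$ if $\beta(t)=\beta_{\max}$ for $t>\tau$. Let $T(x)$ be the infimum of the deadlines of safe inputs. It is attained when finite, because the inputs form a weak-\* compact set and (1) is affine in $\beta$. With the remaining time as an extra state, the admissible set becomes

$$\mathcal A^{\rm d}=\{(x,\tau):\tau\ge T(x)\}.$$

Its *barrier* is $\partial\mathcal A^{\rm d}\cap\{H<\varepsilon\}$.

A safe input with deadline $T+\sigma$, where $T=T(x)$, has *slack* $\sigma$. It is *critical* if $\sigma=0$. Along a critical input $T(x(t))=T-t$. Hence, for $t<T$, the curve $(x(t),T-t)$ runs in $\partial\mathcal A^{\rm d}$, and lies on the barrier except at contacts.

**Problem 1.** Determine the switching structure of the critical inputs.

**Problem 2.** Let $\mathcal V(x,\sigma)$ be the infimum of the total variations of safe inputs with slack $\sigma$. Determine its growth as $\sigma\to0$.

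### 2.3 The Results

Lemma 4.5 defines a number $\alpha(k)\in\,]0,1[$ for each $k>1$.

**Theorem 2.1.** *Fix the rates, the input bounds and an interval $[S_1,S_2]\subset\,]S_-,S_+[$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and every $x\in\mathcal A$ with $S\in[S_1,S_2]$. We have $0<T(x)<\infty$, and every critical input has these properties, up to a null set of times.*

1. *The times in $[0,T]$ spent in plateau states form an interval $[t_{\rm in},t_{\rm out}]$, with $t_{\rm in}<t_{\rm out}<T$ and $S(t_{\rm out})>S_-$. On each compact interval in the rest of $[0,T]$ there are finitely many contacts, and the input is bang-bang with finitely many switches.*

2. *Contacts accumulate at $t_{\rm out}$ from the right. Between consecutive contacts near $t_{\rm out}$, the input takes successively the values $\beta_{\min},\beta_{\max},\beta_{\min}$. The gaps between contacts shrink towards $t_{\rm out}$ with limiting ratio*
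$$\alpha_{\rm out}=\alpha\!\left(\frac{\Delta\beta\,S(t_{\rm out})}{\gamma-\beta_{\min}S(t_{\rm out})}\right).$$

3. *Either the entry is direct, meaning that $\beta=\beta_{\max}$ on $[0,t_{\rm in}]$, or contacts accumulate at $t_{\rm in}$ from the left. In the second case the pattern near $t_{\rm in}$ is $\beta_{\max},\beta_{\min},\beta_{\max}$, and the limiting ratio is*
$$\alpha_{\rm in}=\alpha\!\left(\frac{\Delta\beta\,S(t_{\rm in})}{\beta_{\max}S(t_{\rm in})-\gamma}\right).$$
*Direct entry is possible only for $x$ in a two-parameter family contained in $\{I\ge\varepsilon\}$.*

**Theorem 2.2.** *Under the same assumptions,*

$$\lim_{\sigma\downarrow0}\frac{\mathcal V(x,\sigma)}{\log(1/\sigma)}=\min\ \frac{\Delta\beta}{2}\left(\frac1{|\log\alpha_{\rm in}|}+\frac1{|\log\alpha_{\rm out}|}\right)>0.$$

*The minimum is over the critical inputs from $x$. The first term is omitted for an input with direct entry.*

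Table 1 shows the role of the two changes to the model.

| Capped variable | Deadline | Inputs on the boundary | Reference |
|---|---|---|---|
| $H$ | no | a constant suffices | Proposition 3.1 |
| $I$ | yes | finitely many phases | Proposition 6.1 |
| $H$ | yes | infinitely many switches, for small caps | Theorem 2.1 |

**Table 1.** The three settings.

## 3 Comparison, Coordinates and the Minimum Principle

### 3.1 Comparison

We use the classical change of time $\xi=\int_0^tI$, which goes back to Kermack and McKendrick [13]. Then $Z=S+E+I$ equals $Z(0)-\gamma\xi$, and

$$\frac{dS}{d\xi}=-\beta S,\quad \frac{dI}{d\xi}=\frac{\eta(Z-S)}I-\eta-\gamma,\quad \frac{dH}{d\xi}=\mu-\frac{\mu H}I,\quad \frac{dt}{d\xi}=\frac1I. \tag{2}$$

The range of $\xi$ is bounded. Thus $I$ is integrable in $t$, and since $\dot I$ is bounded, $I\to0$.

**Proposition 3.1.** *A state is in $\mathcal A$ if and only if the constant $\beta_{\min}$ is safe, and in $\mathcal M$ if and only if the constant $\beta_{\max}$ is safe. A state of $\mathcal M$ stays in $\mathcal M$ when $I>0$ is lowered with $S,Z,H$ fixed.*

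*Proof.* Take two solutions of (2) with the same $Z(0)$ and with $\tilde\beta(\xi)\le\beta(\xi)$. Suppose that $\tilde S\ge S$, $\tilde I\le I$ and $\tilde H\le H$ initially. Scalar comparison, applied to the first three equations in turn, preserves these inequalities on the common range of $\xi$. Since $I\to0$, the range of the tilded solution is contained in that of the other. So the tilded solution is safe whenever the other is. All three claims follow. ∎

In particular, $T(x)$ is the least time in which a safe arc reaches $\mathcal M$.

Put $\Lambda=E+I$ and $\Lambda_*=\varepsilon(\eta+\gamma)/\eta$. Then

$$\dot\Lambda=(\beta S-\gamma)I,\qquad \dot I=\eta(\Lambda-\Lambda_*)-(\eta+\gamma)(I-\varepsilon). \tag{3}$$

Consequently the bounds $I,H\le\varepsilon$ persist for as long as $\Lambda\le\Lambda_*$.

### 3.2 Coordinates

Define

$$y=1-H/\varepsilon,\qquad Y=(y,y',y''),\qquad N=Z+\gamma H/\mu,$$

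where primes are time derivatives. We call $Y$ the *jet* of $y$. The variables $(N,Y)$ are affine coordinates on the state space. The cap reads $y\ge0$, and the plateau states are those with $Y=0$. From (1),

$$N'=-\gamma\varepsilon(1-y),$$

$$y'''=F(N,Y,\beta):=\mu\eta(\gamma-\beta S)\Big(1-y-\frac{y'}\mu\Big)-\mu(\eta+\gamma)y'-(\mu+\eta+\gamma)y''. \tag{4}$$

The factor $1-y-y'/\mu$ equals $I/\varepsilon$, so $F$ is strictly decreasing in $\beta$. At $Y=0$ its range is $[-b(S),a(S)]$, where

$$a(S)=\mu\eta(\gamma-\beta_{\min}S),\qquad b(S)=\mu\eta(\beta_{\max}S-\gamma).$$

Both are positive on $]S_-,S_+[$. Solving (4) for $\beta$ gives the following fact.

**(R) Realisation.** Let $S_*\in\,]S_-,S_+[$. A function $y$ whose third derivative lies in a given compact subset of $]-b(S_*),a(S_*)[$ is produced by an input, as long as $|Y|$ and $|S-S_*|$ are small enough. In particular, when $S$ stays in a compact subset of $]S_-,S_+[$, it suffices that $|Y|,|y'''|\le c_0$, with $c_0>0$ independent of $\varepsilon$.

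Call $\int y\,dt$ the *deficit* of an arc. Every arc satisfies

$$s'-s=\frac{N(s)-N(s')}{\gamma\varepsilon}+\int_s^{s'}y\,dt. \tag{5}$$

Substituting one arc for another with the same end states therefore gives a second fact.

**(E) Exchange.** Suppose a safe input has slack $\sigma$, and $0\le s<s'\le T$. Every safe arc from $x(s)$ to $x(s')$ has deficit at least $\int_s^{s'}y\,dt-\sigma$.

### 3.3 The Minimum Principle

We use the minimum principle with state constraints [14, Ch. 9] in the following form. Let a compact arc be fastest among the safe arcs with its end states. Suppose $y>0$ on it, except possibly at one interior contact. Then there is a solution, not identically zero, of

$$p_2'=-p_1-F_{y''}p_2,\quad p_1'=-p_0-F_{y'}p_2,\quad p_0'=-\gamma\varepsilon p_N-F_yp_2,\quad p_N'=-F_Np_2. \tag{6}$$

It is continuous, except that $p_0$ may jump at the contact. Almost everywhere, $\beta=\beta_{\max}$ where $p_2>0$, and $\beta=\beta_{\min}$ where $p_2<0$.

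**Proposition 3.2.** *If $y>0$ on $]s,s'[\,\subset[0,T]$ for a critical input, then this input is bang-bang with finitely many switches on $[s,s']$.*

*Proof.* Apply the principle on compact subintervals, normalise, and pass to the limit. This gives a nowhere vanishing solution of (6) on $[s,s']$ that satisfies the sign rule. At a zero $\bar t$ of $p_2$, let the $j$-th entry of $(p_1,p_0,p_N)$ be the first nonzero one. Successive integration in (6) gives $p_2(t)\sim c(t-\bar t)^j$ with $c\ne0$. The zeros of $p_2$ are therefore isolated in $[s,s']$. ∎

## 4 Analysis of the Barrier Curves (Problem 1)

### 4.1 Existence of the Plateau

In this subsection, constants depend only on the rates, the input bounds and $S_1,S_2$, unless stated otherwise. We take $\varepsilon$ small and put $\underline S=(S_-+S_1)/2$.

Dropping new infections from (1) shows that $H(t+1)\ge c\Lambda(t)$. Hence every safe input satisfies

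$$\Lambda\le C\varepsilon,\qquad |\dot S|\le C\varepsilon,\qquad |Y|+|y'''|\le C. \tag{7}$$

Fix a smooth function $\zeta:[0,\infty[\,\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty[$. For $v>0$ and a large constant $K_1$, put

$$B_v(t)=\tfrac12vt^2\,\zeta\big(t/(K_1v)\big),$$

and let $B_0=0$. This nonnegative function joins the jet $(0,0,v)$ to the zero jet. It satisfies $|B_v'''|\le C/K_1$ and $\int B_v\le K_1^3v^4$.

**Lemma 4.1.** *Given $K_0,c_0>0$, there is $K\ge1$ with the following property. Let $y\ge0$ and $|y'''|\le K_0$ on $[0,r]$, and suppose $d=\int_0^ry\le(r/K)^4$. Then there are $s\in\,]0,r[$ and $\tilde y\ge0$ on $[s,r]$ that joins the jet of $y$ at $s$ to the zero jet at $r$, with*

$$|\tilde y'''|\le c_0,\qquad \int_s^r\tilde y\le Kd.$$

*Proof.* Fix a smooth $\chi\ge0$ that is positive exactly on $]1/4,3/4[$. Let $\phi=\lambda\chi(\cdot/r)$, with $\lambda\ge0$ maximal subject to $\phi\le y$. Then $\lambda\le Cd/r$, so $|\phi'''|\le CK^{-4}\le1$ for large $K$.

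By maximality, $y-\phi$ vanishes at some $s\in[r/4,3r/4]$. Its jet there is $(0,0,v)$ with $v\ge0$. Taylor's formula gives

$$(y-\phi)(s+t)\ge vt^2/4\qquad\text{for }0\le t\le\min\{r/4,\ v/(K_0+1)\}.$$

If the minimum were $r/4$, integration would give $d\ge cr^4$, which is false for large $K$. Hence $v^4\le Cd$.

Take $\tilde y=\phi+B_v(\cdot-s)$. Choose $K_1$ so that $|B_v'''|\le c_0/2$. Then choose $K$ so large that $|\phi'''|\le c_0/2$, $K_1v\le r/4$ and $\int\tilde y\le d+CK_1^3d\le Kd$. ∎

The next lemma uses the hole-filling iteration of elliptic regularity theory [15].

**Lemma 4.2.** *There are $m_*,C>0$ with the following property. Consider a safe input of slack $\sigma\ge0$. Let $W\subset[0,T]$ be an interval of length $h\le1$ on which $S\in[\underline S,S_2]$ and $\int_Wy\le m_*h^4$.*

*If $\sigma=0$, then $y=0$ on the middle half of $W$. In general, the arc over $W$ can be replaced by a safe arc that has the same end states and passes through a plateau state. This changes its duration by at most $C\sigma$.*

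*Proof.* Take $K_0$ from (7), and $c_0$ from (R) for a slightly larger interval than $[\underline S,S_2]$. Let $K$ be given by Lemma 4.1. Put $W_0=W$, $m_j=\int_{W_j}y$ and $r_j=Km_j^{1/4}$. Obtain $W_{j+1}$ by removing a piece of length $r_j$ from each end of $W_j$.

Suppose $m_j>0$ and $r_0+\dots+r_j\le h/16$. Apply Lemma 4.1 to the left piece, and in reversed time to the right piece. Join the two resulting functions by a plateau, whose length is chosen to preserve $\int(1-y)$. For small $m_*$ this length is positive: the replaced part contributes at least $7h/8-m_0$, and the two new pieces at most $2r_j$.

By (R) we obtain a safe arc with the same end states. Its deficit is at most $K(m_j-m_{j+1})$, and the replaced part contains $W_{j+1}$. By (E),

$$m_{j+1}\le K(m_j-m_{j+1})+\sigma.$$

Thus $m_{j+1}\le\frac{2K+1}{2K+2}m_j$ as long as $m_j>2\sigma$. For small $m_*$, this maintains $\sum r_j\le h/16$ by induction.

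If $\sigma=0$, the deficit of the middle half is therefore zero. If $\sigma>0$, stop at the first $j$ with $m_j\le2\sigma$, and make the above replacement unless $m_j=0$. The old and new deficits are at most $2K\sigma$, and (5) concludes. ∎

**Proposition 4.3.** *Under the assumptions of Theorem 2.1, $0<T(x)<\infty$ and assertion 1 holds. Moreover, $S(t_{\rm in})\ge S(0)-C\sqrt\varepsilon$.*

*Proof. Step 1: location of $\mathcal M$.* Under $\beta_{\max}$, the quantity $S+\Lambda-S_-\log S$ is conserved. If $S>S_-$ initially, then $S$ reaches $S_-$; otherwise (3) would prevent $I\to0$. Up to that time $\Lambda$ rises by

$$\int_{S_-}^{S}\Big(1-\frac{S_-}s\Big)ds\ \in\ \Big[\frac{(S-S_-)^2}2,\ \frac{(S-S_-)^2}{2S_-}\Big]. \tag{8}$$

By (7), $\mathcal M\subset\{S\le S_-+C\sqrt\varepsilon\}$. In particular $T(x)>0$.

*Step 2: a competitor.* From any state of $\mathcal A$ with $S\in[\underline S,S_2]$, use three phases.

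- Apply $\beta_{\min}$ until $\Lambda\le\Lambda_*$ and $I\le\varepsilon$. This is safe by Proposition 3.1. It takes a bounded time, by (7) and $\beta_{\min}S_2<\gamma$. So $\Lambda$ falls by at most a bounded factor.
- Apply $\beta_{\max}$ until $\Lambda=\Lambda_*$. While $S$ stays away from $S_-$ we have $\dot\Lambda\ge cI$, so $S$ falls by only $O(\varepsilon)$. With $\kappa=c/(\eta+\gamma)$ we get $(\Lambda+\kappa I)'\ge\kappa\eta\Lambda$. Since $I\le\Lambda$, the growth is exponential.
- Apply $\beta=\gamma/S$ until $S=S_-$. Here $\Lambda=\Lambda_*$, and $y$ decays exponentially.

By (3), this arc is safe and ends in $\mathcal M$. Its deficit is at most $C+C\log_+(\varepsilon/\Lambda)$, with $\Lambda$ taken at its start. It ends with $N\ge S_-$.

A critical trajectory has $N(T)\le S_-+C\sqrt\varepsilon$, by Step 1. Comparing durations through (5) gives

$$D(t):=\int_t^Ty\le C_1\varepsilon^{-1/2}+C_1\log_+\frac{\varepsilon}{\Lambda(t)}\qquad\text{whenever }S(t)\ge\underline S. \tag{9}$$

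*Step 3: an interval of small deficit.* Let $t_0$ be the first time at which $D\le2C_1\varepsilon^{-1/2}$ or $S=\underline S$. Before $t_0$, inequality (9) gives $I\le\varepsilon e^{-D/(2C_1)}\le\varepsilon/4$. Hence $y\ge1/2$ there, after a bounded initial time. Since $D'=-y$,

$$\int_0^{t_0}I\,dt\le C\varepsilon+2\varepsilon\int_0^{t_0}e^{-D/(2C_1)}y\,dt\le C'\varepsilon.$$

Thus $S(t_0)=S(0)-O(\varepsilon)>\underline S$, and so $D(t_0)\le2C_1\varepsilon^{-1/2}$.

During the next $\lceil2C_1\varepsilon^{-1/2}/m_*\rceil$ unit intervals, $S$ falls by $O(\sqrt\varepsilon)$. These intervals therefore precede $T$, and one of them has deficit at most $m_*$. By Lemma 4.2 it contains a plateau of positive length.

*Step 4: shape of the plateau.* Following the plateau down to $S_-$ reaches $\mathcal M$ with zero deficit. By (5), no plateau state with $S<S_-$ can occur in $[0,T]$. Any two plateau states that occur can then be joined with zero deficit. By (E), the plateau times form an interval $[t_{\rm in},t_{\rm out}]$.

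Consider the plateau state with $S=S_-+d$, where $d>0$ is small. A lockdown of length $Cd^2/\varepsilon$ lowers $\Lambda$ by at least $d^2/(2S_-)$. By (3) and (8), it ends in $\mathcal M$. This is faster than the time $d/(\gamma\varepsilon)$ needed along the plateau, so $S(t_{\rm out})>S_-$. At $x(t_{\rm out})$ the input $\beta_{\max}$ gives $y'''<0$ and breaches the cap. Hence $t_{\rm out}<T$.

Outside the plateau $Y\ne0$, so contacts there are isolated. Proposition 3.2 gives the rest of assertion 1. ∎

### 4.2 Accumulation of Contacts

From now on $\varepsilon$ is fixed, and constants may depend on it and on the trajectory.

**Proposition 4.4.** *For a critical input as in Theorem 2.1, contacts accumulate at $t_{\rm out}$ from the right. They accumulate at $t_{\rm in}$ from the left unless the entry is direct. Direct entry requires $x$ to lie in a two-parameter family contained in $\{I\ge\varepsilon\}$.*

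*Proof.* Place the origins of $t$ and $\xi$ at $t_{\rm out}$, and evaluate $a,b$ there. Suppose that $y>0$ on $]0,t_1[$, where $t_1>0$ is the next contact or the deadline, whichever comes first. By Proposition 3.2, the input has a constant extreme value just after $0$. This value must be $\beta_{\min}$, so $y'''=a+O(t)$.

*Step 1: repairing a perturbation.* Fix $t_2\in\,]0,t_1]$ with $y(t_2)>0$, and put $\xi_2=\xi(t_2)$. Then $y\ge ct^3$ on $[0,t_2]$.

Perturb the input and the terminal values of $S,I,H$ affinely in $\theta\ge0$, keeping $Z$ unchanged, and solve (2) on $[0,\xi_2]$. Call the solutions $x_\theta$, and start the clock of each at $\xi=0$. Hats denote derivatives in $\theta$ at $\theta=0$, with $\xi$ fixed.

The arc $x_\theta$ may breach the cap near $0$. However, its jet satisfies $Y_\theta=Y+O(\theta)$. For a large constant $K_2$, it is therefore safe from the time $r=K_2\theta^{1/3}$ on, and

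$$\Big(\frac{y_\theta(r)}{r^3},\frac{y_\theta'(r)}{r^2},\frac{y_\theta''(r)}r\Big)=\Big(\frac a6,\frac a2,a\Big)+O(r+K_2^{-3}). \tag{10}$$

Choose a smooth $g\ge0$ on $[-1,1]$ that vanishes near $-1$ and equals $(1-t)^3$ on $[0,1]$. For small $\kappa>0$, put $u=at_+^3/6+\kappa g$. This function is nonnegative, and positive on $[0,1]$. It joins the zero jet to $(a/6,a/2,a)$, and $u'''$ lies in a compact subset of $]-b,a[$.

A small smooth correction supported in $]0,1]$ turns the final jet into (10) and preserves the other properties. By (R), the function $r^3u(t/r)$ then gives a safe arc from the plateau to $x_\theta(r)$.

This arc has deficit $O(r^4)$, and also $\int_0^r|y_\theta|=O(r^4)=o(\theta)$. Moreover $\hat N=\gamma\hat H/\mu$. By (5), the end state of $x_\theta$ can be reached safely from $x$ at time

$$t_2+\theta\Big(\hat t(\xi_2)-\frac{\hat H(0)}{\mu\varepsilon}\Big)+o(\theta). \tag{11}$$

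*Step 2: the first variation.* Linearising (2) gives

$$\frac d{d\xi}\frac{\hat S}S=-\hat\beta,\qquad \frac{d\hat I}{d\xi}+\frac{\eta(Z-S)}{I^2}\hat I=-\frac{\eta\hat S}I, \tag{12}$$

$$\frac d{d\xi}\Big(\hat t+\frac{e^{\mu t}}{\mu\varepsilon}\hat H\Big)=\omega\hat I,\qquad\text{where }\ \omega=\frac{He^{\mu t}/\varepsilon-1}{I^2}. \tag{13}$$

The function $He^{\mu t}$ is strictly increasing and equals $\varepsilon$ at $0$. So $\omega$ has the sign of $t$. If $\hat H(\xi_2)=0$, the coefficient of $\theta$ in (11) is $\int_0^{\xi_2}\omega\hat I\,d\xi$.

*Step 3: the exit.* Take $\hat\beta=\beta_{\min}-\beta$ and leave the terminal state fixed. Integrating (12) backwards gives $\hat S\le0$ and then $\hat I\le0$. If $\hat\beta$ is nonzero on a set of positive measure, then $\hat I\not\equiv0$, and $x(t_2)$ can be reached earlier. This is impossible, so $\beta=\beta_{\min}$ on all of $]0,t_1[$.

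By (3), we now have $I,H<\varepsilon$ on $]0,t_1]$. Thus $t_1$ is the deadline, and we may take $t_2=t_1$. Choose

$$\hat\beta=0,\qquad \hat S(\xi_2)=\hat H(\xi_2)=0,\qquad \hat I(\xi_2)=-1.$$

Then $\hat I<0$ throughout, so the perturbed end state is reached before the deadline. It belongs to $\mathcal M$ by Proposition 3.1. This contradicts criticality and proves the first claim.

*Step 4: the entry.* An entry at the initial time is direct by definition. Otherwise move the origin to $t_{\rm in}$. Suppose $y>0$ on $]t_0,0[$, where $t_0<0$ is the previous contact or, if there is none, the initial time. The input just before $0$ must be $\beta_{\max}$, so $y'''=-b+O(|t|)$, with $b$ now evaluated at the entry.

Fix $t_2\in\,]t_0,0[$. Keep $x(t_2)$ fixed and take $\hat\beta=\beta_{\max}-\beta$ on $[\xi(t_2),0]$. Integrating (12) forwards gives $\hat I\ge0$, and $\hat I\not\equiv0$ unless $\hat\beta=0$ almost everywhere.

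Apply the repair of Step 1 in reversed time, with $a$ and $b$ exchanged. The arrival time at $x(t_{\rm out})$ changes by

$$\theta\Big(\hat t(0)+\frac{\hat H(0)}{\mu\varepsilon}\Big)+o(\theta)=\theta\int_{\xi(t_2)}^0\omega\hat I\,d\xi+o(\theta).$$

Here $\omega<0$, so criticality forces $\beta=\beta_{\max}$ on $]t_0,0[$.

It follows that $\Lambda<\Lambda_*$ on $[t_0,0[$. Integrating (3) backwards gives $I>\varepsilon$ there. Hence $H$ is strictly increasing, and $t_0$ is not a contact. So $t_0$ is the initial time and the entry is direct. The state $x$ then lies on a backward $\beta_{\max}$-orbit of a plateau state, and has $I\ge\varepsilon$. ∎

### 4.3 The Limit Problem

Fix $a,b>0$ and put $k=(a+b)/b$. For $y_0\ge0$, consider

$$\Phi(y_0)=\inf\Big\{\int_0^\infty u\,dt:\ u\ge0,\ -b\le u'''\le a,\ (u,u',u'')(0)=(y_0,0,1)\Big\}. \tag{14}$$

The case $a=b$ of the next lemma is [9, Theorem 4], which gives $\alpha(2)\approx0.16607$.

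**Lemma 4.5.** *For $y_0=0$, problem (14) has a unique minimiser $u_*$. Let $\ell$ be its first positive zero. On $]0,\ell[$, the derivative $u_*'''$ takes successively the values $-b,a,-b$. There is $\alpha=\alpha(k)\in\,]0,1[$ such that*

$$u_*(\ell+\alpha t)=\alpha^3u_*(t)\qquad(t\ge0),$$

*and $u_*$ vanishes beyond $L=\ell/(1-\alpha)$.*

*Proof.* By scaling, we may construct the solution with $b=1$, $\ell=1$ and a free initial value $u''(0)=A>0$.

*The first excursion.* Seek $u'''=-1+k\mathbf 1_{]z_1,z_2[}$ on $[0,1]$, with final jet $(0,0,B)$ and $B=\alpha A$. Put $P=1-A+B$. Direct integration shows that the three end conditions hold if $0<z_1<z_2<1$ and

$$z_1=\frac{1+2B-P^2/k}{2P},\qquad 1-z_2=\frac{1-2A-P^2/k}{2P},$$

$$1-4(A-B)-12AB-P^4/k^2=0. \tag{15}$$

For fixed $\alpha\in[0,1]$, the left side of (15) is strictly decreasing in $A\in[0,1/2]$ and changes sign. It therefore has a unique root $A(\alpha)\in\,]0,1/2[$, continuous in $\alpha$.

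We have $z_1>0$ and $z_2-z_1=P/k>0$. By (15), $1-z_2$ has the sign of $A^2-B+3AB$, which is positive at $\alpha=0$. Let $\bar\alpha$ be the first value at which $z_2=1$, or $1$ if there is none.

For $0<\alpha<\bar\alpha$, the piecewise linear function $u''$ has signs $+,-,+$. Hence $u>0$ on $]0,1[$.

*The multiplier.* Put $q(t)=(t-z_1)(t-z_2)(z_3-t)$, where $z_3>1$ is defined by

$$\frac1{z_3-1}=\frac1B+\frac1{1-z_1}+\frac1{1-z_2}. \tag{16}$$

This says that $q(1)=-Bq'(1)$. The expression $6u+q''u'-q'u''+qu'''$ is constant on $[0,1]$, so also $q(0)=-Aq'(0)$.

Consider the ratio $q(1)/(\alpha^3q(0))$. As $\alpha\to0$ it tends to infinity, because $z_3-1\sim\alpha A(0)$. If $z_2\to1$ as $\alpha\to\bar\alpha$, it tends to zero. Otherwise $\bar\alpha=1$, where $z_1+z_2=1+2A>1$ and hence $q(1)<q(0)$. So the ratio equals $1$ for some $\alpha\in\,]0,\bar\alpha[$. For this value,

$$q(1)=\alpha^3q(0),\qquad q'(1)=\alpha^2q'(0).$$

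*Optimality.* Extend $u$ and $q$ to $[0,L[$ by the rule $f(1+\alpha t)=\alpha^3f(t)$, and by zero afterwards. Call the first extension $u_*$. The function $q$ is $C^1$, its jet tends to zero at $L$, and $q'''=-6\,dt+\nu$ on $]0,L[$.

The measure $\nu$ consists of atoms at the zeros of $u_*$, with masses

$$\alpha^j\big(6-2(1-\alpha)(z_1+z_2+z_3)\big),\qquad j\ge0.$$

These are positive, since (16) gives $z_2+z_3<2$. For any competitor $u$, three integrations by parts yield

$$6\int_0^L(u-u_*)\,dt=\int_0^Lq\,(u'''-u_*''')\,dt+\int u\,d\nu.$$

Both integrands on the right are nonnegative. Equality forces $u'''=u_*'''$ on $[0,L]$. Hence $u_*$ is the unique minimiser, and $\alpha$ is determined by $k$. ∎

**Lemma 4.6.**

*(a) Let $0\le y_n\to y_0$ and $\kappa>0$. For large $n$, problem (14) with datum $y_n$ has competitors of cost at most $\Phi(y_0)+\kappa$. They can be chosen with a common compact support, and with third derivatives in a common compact subset of $]-b,a[$.*

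*(b) Given $\kappa>0$, if $y_0$ is small enough, every minimiser is within $\kappa$ of $u_*$ in $C^2[0,L]$ and has a zero within $\kappa$ of $\ell$.*

*Proof.* (a) For bounded $e\ge0$ and large $K_3$, the function $\bar u_e=(e+t^2/2)\zeta(t/K_3)$ has initial jet $(e,0,1)$ and $|\bar u_e'''|\le\min(a,b)/2$. In particular $\Phi$ is finite.

Take a nearly minimising $u$ for $y_0$. Lemma 4.1, applied on a distant unit interval, makes its support compact at arbitrarily small cost. For small fixed $\lambda>0$, use

$$(1-\lambda)u+\lambda\bar u_{e_n},\qquad e_n=y_0+(y_n-y_0)/\lambda.$$

The numbers $e_n$ are bounded, and nonnegative for large $n$.

(b) By (a), compactness and uniqueness, minimisers converge to $u_*$ in $C^2[0,L]$ as $y_0\to0$. Suppose that along a sequence they have no zero near $\ell$. They are then positive on a fixed compact interval whose interior contains the first four switches of $u_*$.

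On this interval the unconstrained minimum principle applies. Its switching function is a nonzero polynomial of degree at most three. So the minimisers are bang-bang there, with at most three switches. Their third derivatives cannot then converge weakly to $u_*'''$. ∎

### 4.4 The Geometric Law

The next lemma applies to inputs with positive slack as well as to critical ones.

**Lemma 4.7.** *Fix $S_*\in\,]S_-,S_+[$ and $h>0$, and take $a=a(S_*)$ and $b=b(S_*)$ in (14). For each small $\kappa>0$ there are $\rho,\rho'>0$ with the following property. Call $s$ a near-contact of size $v>0$ if*

$$y(s)\le\rho v^3,\qquad y'(s)=0,\qquad y''(s)=v.$$

*Suppose a safe input of slack $\sigma$ has such a near-contact, with*

$$\max\{v,\ \sigma/v^4,\ |S(s)-S_*|\}\le\rho'.$$

*Suppose also that it visits a plateau state with $S\ge S_-$ during $[s+h,T]$. Then $v^{-3}y(s+v\,\cdot)$ is within $\kappa$ of $u_*$ in $C^2[0,L]$. There is a near-contact $s^+$ of size $v^+$ with*

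$$\Big|\frac{s^+-s}v-\ell\Big|\le\kappa,\qquad \Big|\frac{v^+}v-\alpha\Big|\le\kappa,\qquad \mathrm{TV}(\beta;[s,s^+])\ge2\Delta\beta-\kappa.$$

*The same holds in reversed time, with $a,b$ exchanged, if $s\le T$ and the plateau state occurs before $s-h$.*

*Proof.* Choose $\rho$ from Lemma 4.6(b), for a tolerance much smaller than $\kappa$. Suppose there is a sequence of counterexamples with $\rho'\to0$. By (4) and (7), a subsequence of the rescaled functions converges locally in $C^2$ to a competitor $u$ of (14), for some $y_0\le\rho$.

Rescale the functions of Lemma 4.6(a) by $f\mapsto v^3f(\cdot/v)$. By (R), they give safe arcs from $x(s)$ to plateau states. These arcs lower $N$ by $O(v)$, while the given trajectory lowers it by at least a fixed amount during $[s,s+h]$. So they can be continued along the plateau to the given plateau state.

By (E) and $\sigma/v^4\to0$, we get $\int_0^\infty u\le\Phi(y_0)$. Thus $u$ is a minimiser. It is close to $u_*$ and has a zero near $\ell$, where $u''$ is near $\alpha$. The rescaled functions have local minima converging to this zero, with values tending to $0$. These are the required near-contacts.

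Finally, integrate (4) over the three phases of $u_*$ in $[0,\ell]$, shortened slightly. The averages of $\beta$ on them are close to $\beta_{\max},\beta_{\min},\beta_{\max}$. This gives the bound on the variation, and contradicts the choice of the sequence. Facts (R) and (E) apply equally in reversed time. ∎

*Proof of Theorem 2.1.* By Propositions 4.3 and 4.4, only the pattern and the ratio remain. We treat the entry. The exit is the same in reversed time, with $k=(a+b)/a$.

Let $s_j\uparrow t_{\rm in}$ be the positive contacts before the plateau. Their jets are $(0,0,v_j)$, with $v_j>0$ tending to $0$. By Lemma 4.7,

$$u_j=v_j^{-3}y(s_j+v_j\,\cdot)\longrightarrow u_*\quad\text{in }C^2[0,L].$$

Let $z_1<z_2<z_1'<z_2'$ be the first four switches of $u_*$. Let $J$ be a slightly larger compact interval than $[z_1,z_2']$. For large $j$, the only possible zero of $u_j$ in $]0,\max J]$ is its local minimum near $\ell$.

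Apply the minimum principle on $s_j+v_jJ$. Normalise $(p_2,\,v_jp_1,\,v_j^2p_0,\,v_j^3\gamma\varepsilon p_N)$ to have supremum norm one. By (6), along a subsequence the rescaled $p_2$ and its derivative converge uniformly to a function $Q\not\equiv0$ and to $Q'$. The function $Q$ is $C^1$. On each side of $\ell$ it is a polynomial of degree at most three, with the same coefficient of $t^3$.

The sign rule gives $Q\ge0$ where $u_*'''=-b$, and $Q\le0$ where $u_*'''=a$. Therefore

$$Q=(t-z_1)(t-z_2)\,l_1(t)\quad(t\le\ell),\qquad Q=(t-z_1')(t-z_2')\,l_2(t)\quad(t\ge\ell).$$

Here $l_1,l_2$ are affine, have equal slopes, and are nonnegative on their respective parts of $J$.

If $Q(\ell)=0$, the common slope is both nonpositive and nonnegative, which gives $Q\equiv0$. Hence $Q(\ell)>0$, and $Q$ has exactly four zeros in the interior of $J$, all simple.

For large $j$, the input thus has exactly four switches on a fixed rescaled neighbourhood of $[z_1,z_2']$. Also, $Q$ is not a single cubic. So $p_0$ jumps, and the minimum near $\ell$ is the contact $s_{j+1}$. The intervals for successive $j$ overlap, which gives the stated pattern. Finally $(s_{j+1}-s_j)/v_j\to\ell$ and $v_{j+1}/v_j\to\alpha$, which gives the ratio. ∎

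**Remark 4.8.** The construction in [6] starts the adjoint at a contact from the gradient of the constraint. Here that means $p_0=-\varepsilon$ and $p_1=p_2=p_N=0$. By (6), it gives $\beta_{\min}$ just before the contact. The barrier arcs near a chattering entry reach their contacts with $\beta_{\max}$, so that construction does not produce them. A hard deadline lies outside the smoothness assumptions of [6, Theorem 3.1]; the example shows that the construction does not extend to it.

## 5 Analysis of Inputs Near the Barrier (Problem 2)

For a critical input $\beta$, let $c(\beta)$ be the expression minimised in Theorem 2.2.

**Proposition 5.1.** *Under the assumptions of Theorem 2.1, every critical input satisfies*

$$\limsup_{\sigma\downarrow0}\frac{\mathcal V(x,\sigma)}{\log(1/\sigma)}\le c(\beta).$$

*Proof.* Follow the critical input up to its $j$-th entry contact, of size $v_j$. Continue with the function $B_{v_j}$ of Section 4.1, taking $K_1$ large enough for (R), and then follow the plateau. If the entry is direct, leave it unchanged. Rejoin the critical trajectory at its $j'$-th exit contact, of size $w_{j'}$, through the time reversal of $B_{w_{j'}}$. Contacts are numbered towards the plateau at both ends.

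By (5), the slack is at most $C(v_j^4+w_{j'}^4)$. The variation of $B_v'''$ does not depend on $v$, and the input is a smooth function of $(N,Y,y''')$. On the plateau the input is monotone. By Theorem 2.1, the total variation is therefore $2\Delta\beta\,(j+j')+O(1)$.

Choose the first indices with $v_j^4,w_{j'}^4\le\sigma/(2C)$. Then

$$j\sim\frac{\log(1/\sigma)}{4|\log\alpha_{\rm in}|},\qquad j'\sim\frac{\log(1/\sigma)}{4|\log\alpha_{\rm out}|},$$

which gives the claim. ∎

**Proposition 5.2.** *Under the same assumptions, some critical input $\beta^*$ satisfies*

$$\liminf_{\sigma\downarrow0}\frac{\mathcal V(x,\sigma)}{\log(1/\sigma)}\ge c(\beta^*).$$

*Proof.* Take $\sigma_n\to0$ realising the lower limit. Take safe inputs $\beta_n$ of slack $\sigma_n$ and variation at most $\mathcal V(x,\sigma_n)+1$. A subsequence converges weak-\* to a critical input $\beta^*$, and the trajectories converge locally uniformly.

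Fix a short interval $W$ strictly inside the plateau of $\beta^*$, on which $S>\underline S$. The deficit of $\beta_n$ on $W$ tends to zero. By Lemma 4.2 we may insert a plateau state there, leaving slack at most $C\sigma_n$. Outside $W$, this only shifts time by $O(\sigma_n)$ and does not change the variation.

Suppose the entry of $\beta^*$ is not direct. Fix a small $\kappa>0$. Take $\rho,\rho'$ from Lemma 4.7, with $S_*=S(t_{\rm in})$ and with $h$ equal to half the distance from $t_{\rm in}$ to $W$.

Fix a contact of $\beta^*$ very close to $t_{\rm in}$, of size $v_0>0$. For large $n$, the trajectory of $\beta_n$ has a nearby local minimum of $y$. This is a near-contact, and its size tends to $v_0$.

Apply Lemma 4.7 repeatedly. Each step multiplies the size by a number in $[\alpha_{\rm in}-\kappa,\alpha_{\rm in}+\kappa]$. All steps together last $O(v_0)$. For a starting contact close enough to $t_{\rm in}$, the hypotheses on $S$, on $v$ and on the later plateau state therefore persist. The iteration continues as long as $v^4\ge C\sigma_n/\rho'$. It makes at least

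$$\frac{\log(1/\sigma_n)}{4|\log(\alpha_{\rm in}-\kappa)|}-O(1)$$

steps, each contributing variation at least $2\Delta\beta-\kappa$.

The same argument applies in reversed time near $t_{\rm out}$, whether or not the entry is direct. The two neighbourhoods are disjoint from each other and from $W$. Add their contributions, let $n\to\infty$, and then let $\kappa\to0$. ∎

Together the two propositions show that the limit exists and that $\beta^*$ minimises $c$. This proves Theorem 2.2.

## 6 A Further Result for the Cap on Infectives

**Proposition 6.1.** *Replace the cap by $I\le\varepsilon$, with any $\varepsilon>0$. If $T(x)<\infty$, every critical input consists of finitely many arcs with $\beta\in\{\beta_{\min},\beta_{\max}\}$ and at most one arc with $\beta=\gamma/S$.*

*Proof.* Use $y=1-I/\varepsilon$ and $N=Z$. Then (5) and (E) remain valid, and

$$y''=\eta(\gamma-\beta S)(1-y)-(\eta+\gamma)y'.$$

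At a contact in $]0,T[$ we have $y=y'=0$. Safety forces $S\le S_+$ there. Also $S>S_-$, since otherwise $\beta_{\max}$ would already be safe, by (3).

Any two such contacts can therefore be joined with zero deficit by $\beta=\gamma/S$. By (E), the contacts in $]0,T[$ form an interval, possibly empty. On the at most two remaining intervals, the proof of Proposition 3.2 applies with one adjoint variable fewer. ∎

## 7 Example

Take $\gamma=1/3$, $\eta=1/5$, $\mu=1/7$ and $\beta\in[0.2,0.8]$, so that $S_-=5/12$ and $S_+=5/3$. The state $x=(2/3,\varepsilon/2,\varepsilon/2,\varepsilon/2)$ is admissible, by (3). It has $I<\varepsilon$. For small $\varepsilon$, every critical input therefore chatters at both ends of its plateau.

By Proposition 4.3, $S(t_{\rm in})\to2/3$ as $\varepsilon\to0$, so the parameter $k$ at the entry tends to $2$. The competitors of Lemma 4.6(a) remain feasible for nearby $(a,b)$. By compactness and uniqueness, $u_*$ and $\alpha$ thus depend continuously on $(a,b)$. Hence $\alpha_{\rm in}\to\alpha(2)\approx0.166$.

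Near the entry, each lockdown is about six times shorter than the one before. In the construction of Proposition 5.1, each additional lockdown divides the bound on the entry's share of the slack by about $\alpha(2)^{-4}\approx1315$.

## 8 Discussion

With a small hospital cap and a deadline, barrier curves of the SEIR model lead into an active arc and have infinitely many contacts and switches. This holds for every averaging time $1/\mu>0$, with $\varepsilon_0$ depending on it. From the states of Theorem 2.1, no strategy of bounded variation meets both the cap and the shortest deadline. In particular, finitely many phases of the three kinds used in the switching law of [6] do not suffice. The variation needed grows only logarithmically as the slack shrinks, and Theorem 2.2 shows that this growth cannot be reduced.

The results have limits. They do not assert chattering in the unmodified models of [6]. The threshold $\varepsilon_0$ is not explicit, and we have not proved that the critical input is unique. It also remains open whether longer chains of compartments chatter from every initial state in the corresponding range.
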